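# When variational training finds minimal action-induced representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal action-induced representations (minAIRs) disentangle the degrees of freedom shared by different experiments. The variational model proposed for learning them, VAIR, has so far been linked to them only by a heuristic. Here, we analyze the optima of its loss for nonlinear mechanisms and dependent factors, with Lipschitz networks and vanishing regularization. We prove that they converge to minAIRs when the latent width equals the number of factors. With spare neurons, the outcome depends on an entropy penalty on neuron usage that is hidden in the Kullback–Leibler (KL) term. For directly observed Gaussian factors, VAIR finds a minAIR at every width and every covariance if and only if the experimental design is laminar. In the basic mass–charge example, it succeeds below correlation $\sqrt3/2$ and fails above it. We then show that one additional KL term restores the guarantee at every width. For this loss we also prove a non-asymptotic, information-theoretic guarantee that holds for arbitrary measurable networks.

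---

A variational autoencoder (VAE) trained on passive observations cannot in general recover their factors of variation (Locatello et al., 2019). Experiments provide more structure, because each one responds to only some of the factors. Muñoz-Gil et al. (2026) formalized this through action-induced representations (AIRs). They proved that any two minimal AIRs with convex latent spaces agree on the variables shared by any set of actions. They also introduced VAIR, in which the observation determines the latent means and the action determines the latent variances. Task-dependent latent noise appears earlier in Nautrup et al. (2022) and de Freitas et al. (2022).

Their theorem assumes that the learned representation is minimal. In particular, it must have the right dimension and assign the right number of neurons to each action. None of this is imposed during training. The step from the loss to a minAIR, on which any application rests, was supported by a heuristic and by numerical experiments.

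Related results do not supply this step. Shared factors are identifiable at exact optima of alignment or sparsity objectives (Lachapelle et al., 2023; Yao et al., 2024; Zheng et al., 2026). Park et al. (2026) treat nonlinear tasks on binary factors of known dimension, and point out that sparsity does not prevent redundancy once there are spare dimensions. Fumero et al. (2023) counter redundancy with an explicit entropy regularizer. For VAEs, the leading term of the loss is known to count dimensions (Dai & Wipf, 2019; Zheng et al., 2022; see Koehler et al., 2022, for caveats), and the next term favors orthogonal decoder Jacobians (Rolínek et al., 2019; Reizinger et al., 2022). Neither effect gives two actions a reason to use the same neuron.

In this work, we identify such a reason and study when it is strong enough. In Section 1 we prove that VAIR polarizes, and that it finds a minAIR at the true width. In Section 2 we expand the loss to the next order, which gives guarantees and counterexamples for wider models. In Section 3 we modify the loss so that it disentangles at every width. All proofs are in the appendices.

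## 1. Theory of the VAIR loss

We assume that the data admit a regular minAIR, in the following sense. The factors $c$ take values in an open convex set $C\subseteq\mathbb R^d$. They have a continuous positive density on $C$, a finite second moment and finite differential entropy. They need not be independent. The observation $x$ is an unknown bi-Lipschitz function of $c$, so we write encoders as functions of $c$. This changes Lipschitz constants only by a fixed factor.

Each allowed action or action combination is a label $a$ in a finite set $\mathbb A$, sampled independently of $c$ with probability $w_a>0$. Its outcome is
$$y_a=f_a(c_{I_a}),$$
where $f_a$ is $C^1$ and bi-Lipschitz on the projection $C_a$ of $C$. The nonempty index sets $I_a$ cover $\{1,\dots,d\}$. We write
$$k_a=|I_a|,\qquad \bar k=\sum_a w_ak_a,\qquad I_{\mathcal A}=\bigcap_{a\in\mathcal A}I_a,\qquad w(\mathcal A)=\sum_{a\in\mathcal A}w_a .$$
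The sets $T_j=\{a: j\in I_a\}$ form the *design*. The learner knows neither $d$ nor the design.

**Example 1.** Following the running example of Muñoz-Gil et al. (2026), let $c_1$ and $c_2$ parameterize the mass and charge of an object. Three equally likely actions return $c_1$, $c_2$ and $(c_1,c_2)$. We take $c$ to be Gaussian with unit variances and correlation $\rho$.

**Definition 1.** A *tight AIR* consists of a Lipschitz map $\psi:C\to\mathbb R^n$, sets $J_a\subseteq\{1,\dots,n\}$ with $|J_a|=k_a$, and Lipschitz maps $\phi_a$ on $\mathbb R^{J_a}$ such that $y_a=\phi_a(\psi_{J_a}(c))$. Neuron $i$ is *used* if $S_i=\{a:i\in J_a\}$ is nonempty.

A tight AIR is a *minAIR* if, after deleting the unused neurons, $\psi(C)$ is open and each $\phi_a$ maps $\psi_{J_a}(C)$ homeomorphically onto $f_a(C_a)$.

The last condition is the minimality notion of Muñoz-Gil et al. Put $J_{\mathcal A}=\bigcap_{a\in\mathcal A}J_a$. In a minAIR, the shared neurons $\psi_{J_{\mathcal A}}$ are a locally invertible function of the shared factors $c_{I_{\mathcal A}}$. In any other tight AIR, some set of actions shares fewer neurons than factors (Lemma 5).

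**The loss.** A VAIR model of width $n$ has an encoder $\mu:C\to\mathbb R^n$, noise levels $\sigma_a\in(0,\infty)^n$ and decoders $D_a$. It samples $z_a=\mu(c)+\sigma_a\odot\xi$, with $\xi$ standard normal. Let $\varepsilon_a^2=\mathbb E|y_a-D_a(z_a)|^2$ and $s_i=\mathbb E\mu_i(c)^2$. The loss is
$$\mathcal L_\beta=\sum_aw_a\Big[\frac{\varepsilon_a^2}{2\beta}+K(\sigma_a)\Big],\qquad K(\sigma)=\frac12\sum_{i=1}^n\big(s_i+\sigma_i^2-1-\log\sigma_i^2\big).\tag{1}$$
Thus $2\beta\mathcal L_\beta$ is the usual squared error plus $2\beta$ times the KL divergence to the standard normal prior. We set $\ell=\frac12\log(1/\beta)$. The class $\mathcal M(n,\Lambda)$ contains all models of width $n$ whose encoder and decoders are $\Lambda$-Lipschitz.

**Definition 2.** A sequence of models in $\mathcal M(n,\Lambda)$ with $\beta\to0$ is *near-optimal* if its loss exceeds the infimum over the class by $O(1)$. It is *optimal* if the excess is $o(1)$. It *converges* to a tight AIR if $\mu\to\psi$ locally uniformly and
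$$\sigma_{ia}\asymp\sqrt\beta\quad(i\in J_a),\qquad \sigma_{ia}\asymp1\quad(i\notin J_a).$$
We then call the tight AIR a *near-optimal limit* or an *optimal limit*, respectively.

Here $\asymp$ denotes equality up to bounded factors. The phrase "for large $\Lambda$" means for all $\Lambda$ above a threshold that depends on the data but not on $n$.

**Theorem 1.** *For large $\Lambda$, the following hold.*

1. *If $n\ge d$, every near-optimal sequence has a subsequence that converges to a tight AIR. In every such limit, a used neuron $i$ depends only on the factors $c_{I_{S_i}}$ common to the actions that read it.*
2. *If $n=d$, every near-optimal limit is a minAIR.*
3. *As $\beta\to0$, the quantity $\inf\mathcal L_\beta-\bar k\ell$ stays bounded above if $n\ge d$ and tends to $+\infty$ if $n<d$.*

Polarization is therefore a consequence of the loss, and the true width can be detected from the optimal loss.

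## 2. VAIR with spare neurons

For $n>d$, two actions may keep separate copies of a shared factor and mix each copy with other factors. This changes the loss only by $O(1)$, so the next order is needed.

**The usage entropy.** For a tight AIR, let $p_i=w(S_i)$ be the frequency with which neuron $i$ is read. Define
$$U(\psi)=\frac12\sum_i p_i\log\frac1{p_i},\qquad U_*=\frac12\sum_j w(T_j)\log\frac1{w(T_j)} .$$
This quantity arises because the mean of a neuron is penalized under every action, including those that noise it out. The best scale for the neuron is then $s_i=p_i$. Its noise must shrink in proportion, which costs $\frac12\log(1/p_i)$ each time it is read.

We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information. Let $\operatorname{vol}Df_a=\det(Df_a^\top Df_a)^{1/2}$ and $h_a=\mathsf h(c_{I_a})+\mathbb E\log\operatorname{vol}Df_a$. The other terms of the expansion are
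$$B_\beta=\sum_aw_a\Big[h_a-\frac{k_a}2\log(2\pi\beta)\Big],$$
$$\Delta(\psi)=\sum_aw_a\Big[\frac12\sum_{i\in J_a}\log\Big(2\pi e\operatorname{Var}(\psi_i)\,\mathbb E\big|\partial_i\phi_a(\psi_{J_a})\big|^2\Big)-h_a\Big],$$
$$\mathrm{TC}(\psi)=\sum_aw_a\,\mathrm{KL}\Big(P_{\psi_{J_a}}\Big\|\prod_{i\in J_a}P_{\psi_i}\Big).$$
The term $B_\beta$ does not depend on the model. The term $\Delta$ is a geometric cost, and $\mathrm{TC}$ measures the dependence among neurons that are read together. Finally, with $w_{\min}=\min_aw_a$ and $\min\emptyset=\infty$, put
$$\gamma=\min_{j:\,|T_j|\ge2}\ \frac{w(T_j)}2\log\frac{w(T_j)}{w(T_j)-w_{\min}}>0 .$$

**Theorem 2.**

1. *Let $\psi$ be a tight AIR that uses at most $n$ neurons. For $\Lambda$ above a threshold depending on $\psi$, the class $\mathcal M(n,\Lambda)$ contains models with*
$$\mathcal L_\beta=B_\beta+U(\psi)+\Delta(\psi)+o(1).$$
2. *For large $\Lambda$ and $n\ge d$, every near-optimal sequence converging to $\psi$ satisfies*
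$$\mathcal L_\beta\ge B_\beta+U(\psi)+\mathrm{TC}(\psi)-o(1).$$
3. *Every minAIR has $U=U_*$. Every other tight AIR has $U\ge U_*+\gamma$.*

*In particular, if some minAIR has $\Delta<\gamma$, then for large $\Lambda$ and every $n\ge d$, all optimal limits are minAIRs.*

The KL term thus contains a penalty whose minimizers are exactly the minAIRs. Its strength is finite, however, so it can be outweighed.

**Dependence on the design.** We call the design *laminar* if any two of the sets $T_j$ are nested or disjoint. We measure the distortion of the mechanisms by
$$\Omega=\sum_aw_a\Omega_a,\qquad \Omega_a=\frac12\sum_{j\in I_a}\log\mathbb E|\partial_jf_a|^2-\mathbb E\log\operatorname{vol}Df_a .$$
It vanishes when the columns of every $Df_a$ are orthogonal and of constant length.

**Theorem 3.** *Let $c$ be a nondegenerate Gaussian vector.*

1. *Suppose that the design is laminar and $\Omega<\gamma$. Then, for large $\Lambda$ and every $n\ge d$, all optimal limits are minAIRs. With two actions, this conclusion holds for all injective linear mechanisms.*
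2. *Suppose that $T_j$ and $T_l$ are neither nested nor disjoint, and put $\alpha=w(T_l\cap T_j)$ and $\alpha'=w(T_l\setminus T_j)$. Let $y_a=c_{I_a}$. Let the factors have unit variances and be uncorrelated, except for a correlation $\rho$ between $c_j$ and $c_l$. If*
$$\alpha\log\frac1{1-\rho^2}>\alpha\log\frac{\alpha+\alpha'}{\alpha}+\alpha'\log\frac{\alpha+\alpha'}{\alpha'},\tag{2}$$
*then, for large $\Lambda$ and every $n\ge d+1$, no optimal limit is a minAIR.*

*Hence, for $y_a=c_{I_a}$, VAIR finds minAIRs for all covariances and all widths $n\ge d$ if and only if the design is laminar.*

The first part allows arbitrarily strong correlations. Its proof uses a nonlinear encoder even for linear data. Subtracting a fine staircase function of one factor from another removes their correlation, while leaving the Jacobian unchanged on most of the space.

**Example 2.** In Example 1 we have $\gamma=\frac13\log2$, and the minAIR $\psi=c$ has $\Delta=-\frac16\log(1-\rho^2)$. For $|\rho|<\sqrt3/2$, Theorem 2 gives a minAIR at every width $n\ge2$. Condition (2), with $\alpha=\alpha'=\frac13$, is exactly $|\rho|>\sqrt3/2$. Above this threshold, a single spare neuron prevents every optimal limit from being a minAIR.

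**Example 3.** Three equally likely actions return $(c_1,c_2)$, $(c_1,c_3)$ and $(c_2,c_3)$. In every minAIR, each factor has a neuron of its own. Let the factors be Gaussian with unit variances and common correlation $\rho\in[\sqrt3/2,1)$. For large $\Lambda$ and $n\ge5$, every optimal limit has a factor such that no used neuron is a function of that factor alone (Appendix D).

The numerical experiments of Muñoz-Gil et al. use either two actions or actions with disjoint factors. These designs are laminar, so they do not test this failure.

## 3. A loss that disentangles at every width

The failure occurs because an extra neuron has bounded cost. We make this cost diverge by adding the KL term of the most precise readout of each neuron. For any fixed $\lambda>0$, let
$$\mathcal L^+_\beta=\mathcal L_\beta+\lambda K(\sigma_*),\qquad \sigma_{i*}=\min_a\sigma_{ia}.\tag{3}$$
The architecture is unchanged. Penalizing both individual and total rates is the principle behind the network of Gray & Wyner (1974), and is closely tied to the common information of Gács & Körner (1973). Kleinman et al. (2023) and de Andrade et al. (2026) learn the common information of two views or tasks in a designated common channel. In (3), the model decides which neurons are shared, for all subsets of actions at once.

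To state a guarantee without regularity of the networks, let $\bar c=\lfloor c/\sqrt\beta\rfloor$ be the factors at resolution $\sqrt\beta$. Let $z_{\mathcal A}$ be a latent sample with noise levels $\max_{a\in\mathcal A}\sigma_{ia}$. This is the part of the representation that every action in $\mathcal A$ can read.

**Theorem 4.**

1. *For large $\Lambda$ and every $n\ge d$, every near-optimal sequence for $\mathcal L^+_\beta$ has a convergent subsequence, and every limit is a minAIR.*
2. *There is a constant $M$, depending only on the data and $\lambda$, such that the following holds for all $\beta\le1$ and $n\ge d$. The infimum of $\mathcal L_\beta^+$ over all measurable encoders and decoders is within $M$ of $(\bar k+\lambda d)\ell$. Every model within $\tau$ of this infimum satisfies, for all nonempty $\mathcal A\subseteq\mathbb A$,*
$$\mathsf H(\bar c_{I_{\mathcal A}}\mid z_{\mathcal A})+\mathsf I(c;z_{\mathcal A}\mid\bar c_{I_{\mathcal A}})\le M(1+\tau).\tag{4}$$

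The first term in (4) is what $z_{\mathcal A}$ misses about the shared factors. The second is what it reveals beyond them. Both stay bounded, while the shared factors carry $|I_{\mathcal A}|\ell+O(1)$ nats. The bound is independent of the width and also covers discontinuous or space-filling encoders.

The added term is necessary for (4). For $\lambda=0$, giving each action private copies of its factors costs only $O(1)$, and leaves $O(1)$ nats in $z_{\mathcal A}$ whenever $|\mathcal A|\ge2$.

**Continuous actions.** Part 2 extends to any probability space of actions, provided that the $f_a$ are uniformly bi-Lipschitz and every $w(T_j)$ is positive. The minimum in (3) becomes an infimum. Then (4) holds in expectation over a set $\mathcal A$ of $m$ independently drawn actions, with $M$ depending also on $m$. Appendix E covers both cases.

## Conclusion

We have derived minimal action-induced representations from a training objective. VAIR finds them at the true width. At larger widths it favors them through the usage entropy, but correlations can override this preference, with a sharp threshold already in the mass–charge example. One additional KL term removes the dependence on the width.

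Our results concern global near-optima of the population loss, for data that admit a regular minAIR. They do not show that gradient descent reaches these optima. The two bounds in Theorem 2 also need not coincide, so the exact success region of the unmodified loss for general data remains open.

## A. Structure of tight AIRs

We use invariance of domain: a continuous injection from an open subset of $\mathbb R^k$ into $\mathbb R^k$ has open image. We also use that Lipschitz maps between Euclidean spaces extend to the whole space and are differentiable almost everywhere.

**Lemma 5.** *Every tight AIR has the following properties.*

(a) *$\psi_{J_a}=\theta_a(c_{I_a})$ for a bi-Lipschitz map $\theta_a$ from $C_a$ onto an open set. A used neuron $i$ is a nonconstant function of $c_{I_{S_i}}$.*

(b) *At least $d$ neurons are used. The following are equivalent: exactly $d$ are used; the nonempty $S_i$ are a rearrangement of the $T_j$; the AIR is a minAIR.*

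(c) *In a minAIR, $|J_{\mathcal A}|=|I_{\mathcal A}|$ and $\psi_{J_{\mathcal A}}=g_{\mathcal A}(c_{I_{\mathcal A}})$ for every nonempty $\mathcal A$, with $g_{\mathcal A}$ locally injective. It is injective if the latent space is convex, and in particular if $C=\mathbb R^d$.*

(d) *If the AIR is not a minAIR, then $|J_{\mathcal A}|<|I_{\mathcal A}|$ for some $\mathcal A$, and $U(\psi)\ge U_*+\gamma$.*

*Proof.* We delete the unused neurons.

(a) Write $c=(u,v)$ with $u=c_{I_a}$, and let $J=J_a$. Since $\phi_a$ and $f_a^{-1}$ are Lipschitz, there is a constant $M$ with
$$|u-u'|\le M|\psi_J(u,v)-\psi_J(u',v')|.\tag{5}$$
Fix $(u_0,v_0)\in C$. The map $u\mapsto\psi_J(u,v_0)$ is injective and $|J|=k_a$, so its image is open. For $v$ near $v_0$, we therefore have $\psi_J(u_0,v)=\psi_J(u',v_0)$ for some $u'$. By (5), $u'=u_0$.

Thus $\psi_J$ is locally constant in $v$. The fibers of $C$ are convex, so $\psi_J=\theta_a(u)$. The map $\theta_a$ is locally Lipschitz with the constant of $\psi$, hence Lipschitz on the convex set $C_a$. By (5) it is bi-Lipschitz. Its image is open, so none of its coordinates is constant.

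If $j\notin I_{S_i}$, some $a\in S_i$ has $j\notin I_a$, and so $\partial_j\psi_i=0$. Convexity of the fibers gives the second claim.

(b) Let $W=D\psi$ at a point of differentiability. By (a), each block $W_{J_a,I_a}$ is invertible, and
$$W_{ij}\ne0\ \Longrightarrow\ S_i\subseteq T_j.\tag{6}$$
If $Wv=0$, then $v_{I_a}=0$ for all $a$. Hence $W$ is injective and has at least $d$ rows.

Suppose it has exactly $d$ rows. A nonzero term of its determinant gives a permutation $\pi$ with $S_i\subseteq T_{\pi(i)}$. Since $\sum_i|S_i|=\sum_ak_a=\sum_j|T_j|$, all these inclusions are equalities. Moreover, $\psi$ is injective by (5), so its image is open. Also $\phi_a=f_a\circ\theta_a^{-1}$ on $\theta_a(C_a)$. This is a minAIR.

With more than $d$ rows, the $S_i$ cannot be a rearrangement of the $T_j$. The Lipschitz image $\psi(C)$ then has measure zero and is not open.

(c) We have $J_{\mathcal A}=\{i:S_i\supseteq\mathcal A\}$ and $I_{\mathcal A}=\{j:T_j\supseteq\mathcal A\}$. The sizes agree by (b), and $g_{\mathcal A}$ exists by (a).

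For injectivity we use the argument of Muñoz-Gil et al. On the open set $\psi(C)$, the vector $c_{I_{\mathcal A}}$ is a function of $z_{J_a}$ for each $a\in\mathcal A$. It is therefore unchanged when a single coordinate outside $J_{\mathcal A}$ moves. Hence it is a function of $z_{J_{\mathcal A}}$ on every open convex subset of $\psi(C)$. This gives both injectivity claims. If $C=\mathbb R^d$, the bi-Lipschitz image $\psi(C)$ is open and closed, so it equals $\mathbb R^d$.

(d) By (b), some nonempty $S\subseteq\mathbb A$ has different multiplicities among the $S_i$ and among the $T_j$. Choose $S$ maximal under inclusion. For each $a$, a nonzero term of $\det W_{J_a,I_a}$ and (6) give a bijection $\pi_a:J_a\to I_a$ with $S_i\subseteq T_{\pi_a(i)}$.

Let $a\in S$. The map $\pi_a$ sends $\{i:S_i\supsetneq S\}$ into $\{j:T_j\supsetneq S\}$, and onto it by maximality. It must therefore send $\{i:S_i=S\}$ into $\{j:T_j=S\}$. The latter set is thus strictly larger, which gives $|J_S|<|I_S|$. In addition, some $j$ with $T_j=S$ is matched to a neuron with $a\in S_i\subsetneq S$. In particular $|S|\ge2$.

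All terms in the following sum are nonnegative. Keeping one such matched neuron for each $a\in S$ gives
$$2\big(U(\psi)-U_*\big)=\sum_aw_a\sum_{i\in J_a}\log\frac{w(T_{\pi_a(i)})}{w(S_i)}\ge w(S)\log\frac{w(S)}{w(S)-w_{\min}}\ge2\gamma.\qquad\square$$

## B. Proof of Theorem 1

In this appendix, $M$ denotes constants that depend only on the data, $n$ and $\Lambda$. Their value may change between occurrences.

**Lemma 6.** *There is an $M_0$ such that every model in $\mathcal M(n,\Lambda)$ with $\varepsilon_a\le1/M_0$ has at least $k_a$ neurons with $\sigma_{ia}\le M_0\varepsilon_a$.*

*Proof.* We drop the index $a$. We have $\varepsilon>0$, since the noise has full support and $y$ is not constant. Fix a closed cube $Q_0\subset C$ of side $r_0$. The density of $c$ is bounded below on it. Let $r\in[\varepsilon,r_0]$, and suppose that $F=\{i:\sigma_i<r\}$ has at most $k-1$ elements. It suffices to show that $r\le M\varepsilon$.

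Disjoint cubes of side $r$ fill at least a fraction $2^{-d}$ of $Q_0$. For one of them, $Q$, the mean squared error under the uniform law on $Q$ is at most $M\varepsilon^2$. Let $c_0$ be its center.

For $i\notin F$ and $c\in Q$ we have $|\mu_i(c)-\mu_i(c_0)|\le\Lambda\sqrt d\,\sigma_i$. Hence $\mathcal N(\mu_i(c),\sigma_i^2)$ dominates $1/M$ times the uniform law on $[\mu_i(c_0)-\sigma_i,\mu_i(c_0)+\sigma_i]$. Replacing these latent coordinates by independent uniform variables therefore increases the error by at most a constant factor.

These variables and the noise $\xi_F$ are independent of $c$. Fix values of them at which the error is at most its average. This gives a $\Lambda$-Lipschitz map $G$ on $\mathbb R^F$ with
$$\mathbb E_{c\sim\mathrm{Unif}(Q)}|y-G(\mu_F(c))|^2\le M\varepsilon^2 .$$
By Markov's inequality, $|y-G(\mu_F(c))|\le M\varepsilon$ on a set $Q'$ filling at least half of $Q$.

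Cover $\mu_F(Q)$ by $M(r/\varepsilon)^{k-1}$ balls of radius $\varepsilon$. Since $f^{-1}$ is Lipschitz, the points of $Q'$ sent into one ball have their coordinates $c_I$ in a set of diameter $M\varepsilon$. They occupy a fraction at most $M(\varepsilon/r)^k$ of $Q$. Summing over the balls gives $\frac12\le M\varepsilon/r$. $\square$

**Lemma 7.** *Every sequence in $\mathcal M(n,\Lambda)$ with $\beta\to0$ and $\mathcal L_\beta\le\bar k\ell+O(1)$ has a subsequence converging to a tight AIR. Along it, $\varepsilon_a\asymp\sqrt\beta$, $s_i\to\mathbb E\psi_i^2$, and each $\sigma_a$ converges.*

*Proof.* All terms of (1) are nonnegative, so $\varepsilon_a^2=O(\beta\ell)\to0$. Let $J_a$ consist of $k_a$ neurons given by Lemma 6. We pass to a subsequence on which these sets are constant.

Put $t_a=\varepsilon_a/\sqrt\beta$ and $\chi(\sigma)=\frac12(\sigma^2-1-\log\sigma^2)$. Since $\chi(\sigma)\ge\log(1/\sigma)-\frac12$,
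$$\mathcal L_\beta-\bar k\ell+M\ge\frac12\sum_is_i+\sum_aw_a\Big[\Big(\frac{t_a^2}2-k_a\log t_a\Big)+\sum_{i\in J_a}\log\frac{M_0\varepsilon_a}{\sigma_{ia}}+\sum_{i\notin J_a}\chi(\sigma_{ia})\Big].$$
Each term on the right is bounded below, so each is also bounded above. This gives $s_i=O(1)$, $t_a\asymp1$, and the noise levels required in Definition 2.

The Lipschitz bounds and the bounds on $s_i$ and $\varepsilon_a$ make $\mu$ and $D_a$ uniformly bounded on compact sets. By Arzelà–Ascoli, along a subsequence $\mu\to\psi$ and $D_a\to D_a^0$ locally uniformly, and $\sigma_a\to\sigma_a^0$. Since $|\mu(c)|\le M(1+|c|)$, dominated convergence gives $s_i\to\mathbb E\psi_i^2$.

By Fatou's lemma, $y_a=D_a^0(\psi(c)+\sigma_a^0\odot\xi)$ almost surely. By continuity this holds for all $c$ and $\xi$. The entries of $\sigma^0_a$ vanish exactly on $J_a$, so we can choose $\xi$ to cancel the other coordinates. Hence $y_a=\phi_a(\psi_{J_a}(c))$ with $\phi_a=D_a^0(\cdot,0)$. $\square$

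*Proof of Theorem 1.* For $n\ge d$, consider the *reference model*. It has $\mu=(c,0)$, noise $\sigma_{ia}=\sqrt\beta$ for $i\in I_a$ and $\sigma_{ia}=1$ otherwise, and Lipschitz extensions of the $f_a$ as decoders. It lies in $\mathcal M(n,\Lambda)$ for large $\Lambda$, and its loss is $\bar k\ell+O(1)$.

Lemma 7 therefore applies to every near-optimal sequence. Parts 1 and 2 follow from Lemma 5(a) and (b). If $n<d$ and part 3 failed, Lemma 7 would give a tight AIR with fewer than $d$ neurons, contradicting Lemma 5(b). $\square$

## C. Proof of Theorem 2

**Part 1.** By Lemma 5(a), $\psi_{J_a}(c)$ has a density on an open set on which $\phi_a$ is bi-Lipschitz. Hence $g_{ia}=\mathbb E|\partial_i\phi_a(\psi_{J_a})|^2$ is well defined and positive.

Shifting and rescaling neurons does not change $\Delta$. We may thus assume that each used neuron has mean zero and variance $p_i$, and that all others vanish. Take $\mu=\psi$ and $D_a(z)=\phi_a(z_{J_a})$. Set $\sigma_{ia}^2=\beta/g_{ia}$ for $i\in J_a$, and $\sigma_{ia}=1$ otherwise.

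Dominated convergence gives $\varepsilon_a^2/\beta\to k_a$. Since $\sum_ip_i=\bar k$,
$$\mathcal L_\beta=\frac12\sum_aw_a\sum_{i\in J_a}\log\frac{e\,g_{ia}}\beta+o(1)=B_\beta+U(\psi)+\Delta(\psi)+o(1).$$

**Part 2.** It suffices to consider subsequences with the properties in Lemma 7. We use that the KL divergence is jointly lower semicontinuous under weak convergence (Posner, 1975). The same then holds for mutual information.

For $z=\mu(c)+\sigma\odot\xi$ and any set $J$ of neurons,
$$\frac12\sum_{i\in J}\log\Big(1+\frac{s_i}{\sigma_i^2}\Big)=\mathsf I(c;z_J)+\mathrm{KL}\Big(P_{z_J}\Big\|\prod_{i\in J}\mathcal N(0,s_i+\sigma_i^2)\Big).\tag{7}$$
Indeed, both sides equal the average KL divergence from $P_{z_J\mid c}$ to this product of Gaussians.

*Step 1: the usage entropy.* Drop $\chi(\sigma_{ia})$ for $i\notin J_a$, and drop $\sigma_{ia}^2$ for $i\in J_a$. For used neurons, apply $s_i-p_i\ge p_i\log(s_i/p_i)$. This gives
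$$\sum_aw_aK(\sigma_a)\ge U(\psi)+\frac12\sum_aw_a\sum_{i\in J_a}\log\frac{s_i}{\sigma_{ia}^2}.$$
Used neurons are nonconstant, so $s_i/\sigma_{ia}^2\to\infty$ for $i\in J_a$. We may therefore apply (7) at a cost of $o(1)$. The KL divergence from a law to any product measure is at least its divergence to the product of its marginals. By lower semicontinuity,
$$\sum_aw_aK(\sigma_a)\ge U(\psi)+\mathrm{TC}(\psi)+\sum_aw_a\,\mathsf I\big(c;(z_a)_{J_a}\big)-o(1).\tag{8}$$

*Step 2: the noised-out neurons do not help.* Fix $a$ and drop this index. Let $u=c_{I_a}$, and let $N$ be the complement of $J$. The blocks $z_J$ and $z_N$ are independent given $c$, so
$$\mathsf I(u;z)+\mathsf I(c;z_N\mid u)\le\mathsf I(c;z)=\mathsf I(c;z_J)+\mathsf I(c;z_N)-\mathsf I(z_J;z_N).$$
All these terms are finite. Rearranging,
$$\mathsf I(u;z)-\mathsf I(c;z_J)\le\mathsf I(c;z_N)-\mathsf I(c;z_N\mid u)-\mathsf I(z_J;z_N).\tag{9}$$

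We compare the right side with its value at the almost sure limit $z^0=\psi(c)+\sigma^0\odot\xi$. The first term equals the contribution of $N$ to $K(\sigma)$, which converges, minus the KL divergence from $P_{z_N}$ to the standard normal. It is therefore upper semicontinuous along the sequence. The two subtracted terms are lower semicontinuous. For the conditional one, this follows by fixing $u$ and applying Fatou's lemma.

Since $z^0_J=\theta_a(u)$ with $\theta_a$ injective, the right side of (9) vanishes at $z^0$ by the chain rule. Hence
$$\mathsf I(c;z_J)\ge\mathsf I(u;z)-o(1).\tag{10}$$

*Step 3: a Shannon lower bound on the outcome manifold.* For a point $\hat y$ of the output space, define
$$V(\hat y)=(2\pi\beta)^{-k/2}\int_{C_a}e^{-|f(u')-\hat y|^2/(2\beta)}\operatorname{vol}Df(u')\,du'.$$
At $\hat y=D(z)$, the normalized integrand is a probability density in $u'$. Gibbs' inequality bounds $\mathsf h(u\mid z)$ by the cross-entropy with this density. This gives
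$$\mathsf I(u;z)+\frac{\varepsilon^2}{2\beta}\ge h_a-\frac k2\log(2\pi\beta)-\mathbb E\log V(D(z)).\tag{11}$$

The function $V$ is bounded uniformly in $\beta$. To see this, choose $u_1$ with $|f(u_1)-\hat y|\le\operatorname{dist}(\hat y,f(C_a))+\sqrt\beta$. Then
$$|f(u')-f(u_1)|\le2|f(u')-\hat y|+\sqrt\beta\qquad\text{for all }u'.\tag{12}$$
Since $f$ is bi-Lipschitz, $V$ is dominated by a fixed Gaussian integral.

Next, fix $u$ and let $b_\beta\to b$. Substituting $u'=u+\sqrt\beta\,t$ and using dominated convergence,
$$V\big(f(u)+\sqrt\beta\,b_\beta\big)\to(2\pi)^{-k/2}\int_{\mathbb R^k}e^{-|Df(u)t-b|^2/2}\operatorname{vol}Df(u)\,dt\le1 .$$
Thus $\sup_{|b|\le r}\log^+V(f(u)+\sqrt\beta\,b)\to0$ for all $u$ and $r$. The event $|D(z)-y|>r\sqrt\beta$ has probability $O(r^{-2})$, because $\varepsilon\asymp\sqrt\beta$. Bounded convergence, followed by $r\to\infty$, gives $\limsup\mathbb E\log V(D(z))\le0$.

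Combining (8), (10) and (11) proves part 2.

**Part 3** is Lemma 5(b) and (d). For the final claim, let $\psi'$ be a minAIR with $\Delta(\psi')<\gamma$. By parts 1 and 2, an optimal limit satisfies $U(\psi)\le U_*+\Delta(\psi')<U_*+\gamma$. By part 3 it is a minAIR. $\square$

## D. Proof of Theorem 3

The following construction is in the spirit of Witsenhausen (1968), where a quantizing strategy beats all linear ones in a Gaussian problem.

For $\delta,\eta\in(0,1)$, let $\Theta$ be the continuous staircase with $\Theta(0)=0$ that has slope $1/\delta$ on the *ramps* $[m\delta,m\delta+\delta^2]$, $m\in\mathbb Z$, and slope zero elsewhere. Then $|\Theta(t)-t|\le\delta$. Put $G(t)=t+\eta\Theta(t)$. Both functions act coordinatewise on vectors.

**Lemma 8.** *Let $u=c_{I_a}$ be Gaussian. Let $R$ be a matrix, strictly triangular in some ordering of $I_a$, such that $u-Ru$ has independent coordinates. Then $\theta(u)=G(u)-R\,\Theta(u)$ is a bi-Lipschitz bijection of $\mathbb R^{k_a}$. If $\psi_{J_a}=\theta(u)$ and $\phi_a=f_a\circ\theta^{-1}$, the bracket of action $a$ in $\Delta(\psi)$ tends to $\Omega_a$ as first $\delta\to0$ and then $\eta\to0$.*

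*Proof.* We have $\theta=(\mathrm{id}-R\,\Theta\circ G^{-1})\circ G$. The map $G^{-1}$ is $1$-Lipschitz, and $\Theta\circ G^{-1}$ is $1/\eta$-Lipschitz. Solving the triangular system one coordinate at a time shows that $\theta$ is bijective. It also bounds the Lipschitz constant of $\theta^{-1}$ in terms of $R$ and $\eta$, independently of $\delta$.

If no coordinate of $u$ lies on a ramp, then $D\theta(u)$ is the identity. The probability of this event tends to one as $\delta\to0$. Since $D\phi_a$ is bounded independently of $\delta$,
$$\mathbb E|\partial_j\phi_a(\theta(u))|^2\to\mathbb E|\partial_jf_a(u)|^2 .$$
Moreover, $\theta(u)\to(1+\eta)u-Ru$ uniformly. Letting $\eta\to0$, the variances tend to those of $u-Ru$. This vector has independent Gaussian coordinates and $\det(\mathrm{id}-R)=1$, so
$$\frac12\sum_j\log\big(2\pi e\operatorname{Var}(u-Ru)_j\big)=\mathsf h(u).$$
Substituting these limits into $\Delta$ gives $\Omega_a$. $\square$

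In each application below, we first fix $\eta$ and $\delta$ small enough, then choose $\Lambda$, and finally let $\beta\to0$.

**Laminar designs.** Order the factors by decreasing $|T_j|$, and let $P_l=\{j<l:T_j\supseteq T_l\}$. By laminarity,
$$I_a\cap\{1,\dots,l-1\}=P_l\qquad\text{for every }a\in T_l .$$
Let row $l$ of $R$ contain the coefficients of the linear regression of $c_l$ on $c_{P_l}$. For every $a$, the coordinates of $c-Rc$ indexed by $I_a$ are then, up to constants, the Gram–Schmidt residuals of $c_{I_a}$. They are therefore independent.

Take $\psi=G(c)-R\,\Theta(c)$ and $J_a=I_a$. By Lemma 8 this is a tight AIR, with $\Delta(\psi)$ arbitrarily close to $\Omega<\gamma$. It uses $d$ neurons, so it is a minAIR. Theorem 2 now applies.

Every design with two actions is laminar. For linear mechanisms, write $y_a=F_au+E_av_a$, with shared factors $u$ and private factors $v_a$. We make three linear changes of the factors.

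1. Adding a linear function of $u$ to $v_a$ makes the columns of $F_a$ orthogonal to those of $E_a$.
2. A change of basis for $v_a$ makes the columns of $E_a$ orthonormal.
3. A change of basis for $u$ simultaneously diagonalizes the positive definite forms $F_1^\top F_1$ and $F_2^\top F_2$.

The new factors are Gaussian, have the same design, and satisfy $\Omega=0$. This proves part 1.

**Other designs.** Let $\psi$ be any minAIR, with its neurons labeled so that $S_i=T_i$. Put $V=I_{T_j}$ and $V'=I_{T_l}$. Then $V\cap V'=I_{T_j\cup T_l}$. Since $T_j$ and $T_l$ are not nested, $j\in V\setminus V'$ and $l\in V'\setminus V$.

For $a\in T_j\cap T_l$, both $V$ and $V'$ lie in $J_a$. The KL divergence of action $a$ in $\mathrm{TC}(\psi)$ is therefore at least
$$\mathsf I(\psi_{V\setminus V'};\psi_{V'})\ge\mathsf I(\psi_V;\psi_{V'}\mid\psi_{V\cap V'})=\mathsf I(c_V;c_{V'}\mid c_{V\cap V'})=\frac12\log\frac1{1-\rho^2}.$$
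The first equality uses Lemma 5(c). Thus, for every minAIR, $U+\mathrm{TC}-U_*$ is at least half the left side of (2).

Now define a competitor with $d+1$ neurons,
$$\psi'_i=G(c_i)\quad(i\le d),\qquad \psi'_{d+1}=G(c_l)-\rho\,\Theta(c_j).$$
Action $a$ reads the neurons in $I_a$, except that the actions in $T_j\cap T_l$ read neuron $d+1$ in place of neuron $l$. Lemma 8 applies to every action, with $R=0$ outside $T_j\cap T_l$. Hence $\Delta(\psi')$ can be made arbitrarily close to zero.

The difference $U(\psi')-U_*$ is half the right side of (2). By parts 1 and 2 of Theorem 2, no minAIR can be an optimal limit. Since (2) holds when $|\rho|$ is close to one, the equivalence in the theorem follows. $\square$

**Proof for Example 3.** Call a used neuron *pure* if it is a function of one factor. By Lemma 5(a), no neuron is read by all three actions, and a neuron read by two actions is pure. Let $t$ be the number of neurons read by two actions. They depend on different factors, since each $\theta_a$ is injective. A direct calculation gives $U=\log3-\frac t3\log2$.

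Suppose that every factor has a pure neuron. Then pure neurons fill at least $3+t$ of the six places in the sets $J_a$, so at least $t$ actions read two pure neurons. These two neurons are injective functions of different factors. Their mutual information is $-\frac12\log(1-\rho^2)\ge\log2$. Hence $U+\mathrm{TC}\ge\log3$.

Now consider the five neurons
$$G(c_1),\quad G(c_2)-\rho\Theta(c_1),\quad G(c_3)-\rho\Theta(c_1),\quad G(c_2),\quad G(c_3)-\rho\Theta(c_2),$$
and let the three actions read $\{1,2\}$, $\{1,3\}$ and $\{4,5\}$. Here $U=\log3-\frac13\log2$, and $\Delta$ is arbitrarily small by Lemma 8. Theorem 2 gives the claim. $\square$

## E. Proof of Theorem 4

In this appendix, $M$ denotes constants that depend only on the data and $\lambda$. We write $\langle\cdot\rangle$ for the average over actions, so that the argument also covers continuous actions. Fix $\beta\le1$ and a measurable model with finite loss. Put
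$$X=\mathcal L^+_\beta-(\bar k+\lambda d)\ell .$$
The reference model of Appendix B has $X\le M$.

**Step 1: entropies.** For every set $I$ of factors,
$$\big|\mathsf H(\bar c_I)-|I|\ell\big|\le M.\tag{13}$$
Indeed, $\mathsf H(\bar c_I)-|I|\ell$ is the differential entropy of the density of $c_I$ averaged over the grid cells. It is bounded above through the second moment. It is bounded below by $\mathsf h(c_I)$, which is finite by subadditivity and the assumptions on $c$.

Let $b_a=\mathsf H(\bar c_{I_a}\mid z_a)$ and $t_a=\varepsilon_a/\sqrt\beta$. From $\hat y=D_a(z_a)$, choose $u_1$ as in (12). The choice is measurable if we take the first suitable point of a countable dense subset of $C_a$. By (12), the integer vector $\bar c_{I_a}-\lfloor u_1/\sqrt\beta\rfloor$ has second moment at most $M(1+t_a^2)$. Its entropy bounds $b_a$, so
$$b_a\le d\log(1+t_a)+M.\tag{14}$$

**Step 2: coupling the noise levels.** Let $W_i(t)=t\mu_i(c)+\omega_i(t)$, where the $\omega_i$ are independent standard Brownian motions, independent of $c$. For $v\in(0,\infty)^n$, let $W[v]$ consist of the paths $W_i$ on the intervals $[0,v_i]$.

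Given $c$, the vector $(W_i(v_i)/v_i)_i$ is a latent sample with variances $1/v_i$. The remaining Brownian bridges are independent of this vector and $c$. Hence $W[v]$ carries exactly the information about $c$ of such a sample. We put $v_a=\sigma_a^{-2}$ and $v_*=\sigma_*^{-2}$, and write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. The sample $z_{\mathcal A}$ corresponds to $\bigwedge_{a\in\mathcal A}v_a$.

Define
$$R(v)=\mathsf I(c;W[v]),\qquad \kappa(v)=\frac12\sum_i\log(1+s_iv_i),\qquad \Gamma(v)=\kappa(v)-R(v).$$
We use three properties of these quantities.

- Since $\log t\le t-1$, we have $\kappa(\sigma^{-2})\le K(\sigma)$.
- Since $\kappa$ is a sum over neurons, $\kappa(v\vee v')+\kappa(v\wedge v')=\kappa(v)+\kappa(v')$.
- By (7), $\Gamma(v)$ is a KL divergence. Decreasing $v$ adds the same Gaussian noise to both of its arguments. Hence $0\le\Gamma(v)\le\Gamma(v_*)$ for $v\le v_*$.

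For a set $I$ of factors, define the error
$$E(v,I)=\mathsf H(\bar c_I\mid W[v])+\mathsf I(c;W[v]\mid\bar c_I).$$
The chain rule gives
$$R(v)=\mathsf H(\bar c_I)-\mathsf H(\bar c_I\mid W[v])+\mathsf I(c;W[v]\mid\bar c_I).\tag{15}$$

**Step 3: single actions.** By (13) and (15),
$$K(\sigma_a)\ge R(v_a)\ge k_a\ell+E(v_a,I_a)-2b_a-M.\tag{16}$$
For every $a\in T_j$ we have $\mathsf H(\bar c_j\mid W[v_*])\le b_a$. Averaging over $T_j$ and summing over $j$ gives $\mathsf H(\bar c\mid W[v_*])\le M\langle b_a\rangle$. Therefore
$$K(\sigma_*)\ge R(v_*)+\Gamma(v_*)\ge d\ell+\Gamma(v_*)-M\langle b_a\rangle-M.\tag{17}$$

We insert (16) and (17) into the loss. By (14), the reconstruction term $t_a^2/2$ dominates any fixed multiple of $b_a$, up to an additive constant. We obtain
$$\langle E(v_a,I_a)\rangle+\lambda\Gamma(v_*)\le X+M.\tag{18}$$
In particular $X\ge-M$. Together with the reference model, this proves the claim about the infimum. It also shows that a model within $\tau$ of the infimum has $X\le\tau+M$.

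**Step 4: intersections.** Let $v,v'\le v_*$, let $I,I'$ be sets of factors, and put $E=E(v,I)+E(v',I')$. We claim that
$$E(v\wedge v',I\cap I')\le4E+2\Gamma(v_*)+M.\tag{19}$$

Split the neurons according to whether $v_i\ge v_i'$. This splits $W[v\vee v']$ into a part of $W[v]$ and a part of $W[v']$, which are independent given $c$. Conditioning on a further function of $c$ cannot increase the mutual information with $c$. Hence
$$\mathsf I(c;W[v\vee v']\mid\bar c_{I\cup I'})\le\mathsf I(c;W[v]\mid\bar c_I)+\mathsf I(c;W[v']\mid\bar c_{I'})\le E .$$
By (13) and (15), it follows that
$$R(v\vee v')\le|I\cup I'|\ell+E+M,\qquad R(v)+R(v')\ge(|I|+|I'|)\ell-E-M .$$
The properties of $\kappa$ and $\Gamma$ now give
$$R(v\wedge v')\ge R(v)+R(v')-R(v\vee v')-2\Gamma(v_*)\ge|I\cap I'|\ell-2E-2\Gamma(v_*)-M.\tag{20}$$

Next, let $Y=W[v\wedge v']$, which is a part of both $W[v]$ and $W[v']$. By the chain rule,
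$$\begin{aligned}
\mathsf I(c;Y\mid\bar c_{I\cap I'})&=\mathsf I(c;Y\mid\bar c_I)+\mathsf I(\bar c_I;Y\mid\bar c_{I\cap I'})\\
&\le\mathsf I(c;Y\mid\bar c_I)+\mathsf I(c;Y\mid\bar c_{I'})+\mathsf I(\bar c_I;\bar c_{I'}\mid\bar c_{I\cap I'})\\
&\le E+M .
\end{aligned}$$
In the last step, the third term equals $\mathsf H(\bar c_I)+\mathsf H(\bar c_{I'})-\mathsf H(\bar c_{I\cup I'})-\mathsf H(\bar c_{I\cap I'})$, which is bounded by (13).

Combining this with (13), (15) and (20) gives $\mathsf H(\bar c_{I\cap I'}\mid Y)\le3E+2\Gamma(v_*)+M$. Adding the two bounds proves (19).

Induction on $|\mathcal A|$ now bounds the left side of (4) by
$$M_{|\mathcal A|}\Big(1+\Gamma(v_*)+\sum_{a\in\mathcal A}E(v_a,I_a)\Big).$$
For finitely many actions, (18) and $w_{\min}>0$ give (4). For randomly drawn actions, we take expectations and use (18). This proves part 2 and its extension to continuous actions.

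**Step 5: Lipschitz models.** For large $\Lambda$ the reference model lies in $\mathcal M(n,\Lambda)$, so a near-optimal sequence has $X=O(1)$. By (18), $\langle b_a\rangle=O(1)$. Then (16) and (17) give
$$\mathcal L_\beta\ge\bar k\ell-O(1),\qquad K(\sigma_*)\ge d\ell-O(1).$$
Since $X=O(1)$, both hold with equality up to $O(1)$.

Lemma 7 therefore provides a convergent subsequence. Along any convergent subsequence, each used neuron has $\sigma_{i*}\asymp\sqrt\beta$ and contributes at least $\ell-O(1)$ to $K(\sigma_*)$. All other contributions are nonnegative. Hence at most $d$ neurons are used, and the limit is a minAIR by Lemma 5(b). This proves part 1. $\square$
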